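# ESTIMATING THE NUMBER OF REGIMES OF AN AUTOREGRESSION WITH UNKNOWN SWITCHING RULE AND UNKNOWN NOISE LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood selects the number of states of a hidden Markov model, but Olteanu and Rynkiewicz (2012) observed that it stops being a contrast function when the regimes are autoregressive. We construct a replacement which needs no model for the regime sequence or for the noise. The regime may be chosen by any non-anticipating rule, and each regime has its own unknown noise density. At the true order, the criterion has a universal exponential tail bound for every sample size. Suppose that the regression functions belong to a known σ-compact analytic family, that no two differ by a constant, and that each regime is used with positive frequency while the lagged observations lie in a bounded set. Then any diverging $o(n)$ penalty gives a consistent estimate, without stationarity, moments or a bound on the order. Lipschitz regression functions are also covered, if they are nowhere parallel and all regimes occur everywhere, whereas continuity alone makes consistent estimation impossible. For linear regimes with distinct slopes and convergent occupation measures, the slopes are estimated at rate $n^{-1/2}$.

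## 1. Introduction

Autoregressions that alternate between finitely many regimes have been a standard description of economic and financial series since Hamilton (1989). The alternation may be attributed to independent draws, a Markov chain, thresholds or structural breaks, and the noise is usually taken to be Gaussian. The first question asked of the data is how many regimes there are, and likelihood-based answers depend on both choices.

For a known number of Markovian regimes, maximum likelihood is well understood (Douc, Moulines and Rydén, 2004). For an unknown number, identifiability is lost and the likelihood ratio test statistic (LRTS) may diverge (Gassiat and Keribin, 2000). Kasahara and Shimotsu (2018) obtain its limit law against one additional regime, with transition probabilities bounded away from zero. Ríos and Rodríguez (2008) study penalized likelihood for linear Gaussian regimes; see Mendes (2026) for recent work on order selection under dependence.

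Gassiat (2002) showed that in hidden Markov models the dynamics of the regimes can be ignored: the marginal likelihood has a tight LRTS, so that slowly diverging penalties are consistent. Olteanu and Rynkiewicz (2012) extended this theory to autoregressions with independent regimes. For Markovian regimes they found that the marginal likelihood is not a contrast function (see also Carter and Steigerwald, 2012), and they left the estimation of the number of regimes open. The difficulty is that the lagged observation is informative about the current regime, so the mixture weights are functions of it.

Our aim is to recover tightness and consistency in this situation. We leave the weight functions completely free. It turns out that the noise laws can then be left free as well: regression functions that are nowhere parallel can be separated in the joint law of consecutive observations, whatever the weights and the noises (Theorem 1). This gives a consistent estimate of the number of regimes under arbitrary non-anticipating switching, for analytic or Lipschitz regression functions and under conditions on the frequency of each regime (Theorem 2). For linear regimes with distinct slopes and convergent occupation measures, we prove a Lipschitz stability bound. It gives the parametric rate for the slopes. It also shows that, with a known bound on the slopes, one rare regime is counted once its number of occurrences is large compared with $\sqrt{n\log\log n}$ (Theorem 3).

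Several ingredients come from earlier work. Minimum-distance estimation of the order of a mixture goes back to Henna (1985) and Chen and Kalbfleisch (1996), and our distance is the kernel distance of Gretton et al. (2012). Gassiat and Rousseau (2016) use characteristic functions to estimate the order of a translation hidden Markov model with unknown noise. Lehéricy (2019) treats nonparametric hidden Markov models, which have no autoregressive part. The closest identification results are those of Hunter and Young (2012) and Kitamura and Laage (2018) on mixtures of regressions with unknown noise. The latter also rely on transforms and non-parallel regression functions, and allow covariate-dependent weights in some cases, under further conditions. Huang and Yao (2012) and Balsells-Rodas et al. (2026) work with Gaussian noise. The elimination of the weights in the proof of Theorem 3 is related to the algebraic identification of switched systems (Vidal et al., 2003) and to functional differencing (Bonhomme, 2012). Our use of increasing compact classes follows Dembo and Peres (1994). To our knowledge, the results below are new in allowing an unknown number of regimes, arbitrary switching and arbitrary noise densities at the same time.

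Section 2 defines the contrast and proves consistency. Section 3 gives rates for linear regimes. Section 4 returns to Markov switching. We bound the law of the criterion but do not compute its limit, and we do not study its numerical minimization, which is a nonconvex problem.

## 2. A contrast for autoregressive regime-switching models

2.1. **The observations.** Fix $d\ge1$ and put $U_k=(Y_{k-1},\dots,Y_{k-d})$. We observe $Y_{1-d},\dots,Y_n$. The series is adapted to a filtration $(\mathcal A_k)_{k\ge0}$, the initial values are $\mathcal A_0$-measurable, and

$$Y_k=F^0_{X_k}(U_k)+\varepsilon_k,\qquad k\ge1,\tag{1}$$

where

- the unobserved regime $X_k\in\{1,\dots,p_0\}$ is $\mathcal A_{k-1}$-measurable;
- given $\mathcal A_{k-1}$, the noise $\varepsilon_k$ has Lebesgue density $f^0_{X_k}$;
- the functions $F^0_i$ are continuous, with $F_i^0(0)=0$.

The normalization puts the intercepts into the densities $f_i^0$, which need not be centered or have any moment. Since $\mathcal A_{k-1}$ may contain the randomness used to draw $X_k$, the model includes independent, Markov and semi-Markov switching, thresholds and deterministic breaks. The integer $d$ may exceed the true number of lags.

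The occupation measures of the regimes are

$$\nu_{i,n}=\frac1n\sum_{k=1}^n\mathbf 1_{\{X_k=i\}}\,\delta_{U_k}.$$

A *limit design* is a vague limit $(\nu_1,\dots,\nu_{p_0})$ of these measures along a subsequence. Mass is allowed to escape to infinity.

***Lemma 1***: *Almost surely, the measures of every limit design are absolutely continuous.*

2.2. **The model.** Let $\nu$ be a finite measure on $\mathbb R^d$, $F$ a function and $f$ a law on $\mathbb R$. We write $[\nu,F,f]$ for the image of $\nu\otimes f$ under $(u,e)\mapsto(u,F(u)+e)$.

**H-1:** We are given sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of continuous functions vanishing at the origin, each compact for uniform convergence on compact sets. One of them contains all the $F_i^0$. The smallest such index is denoted by $L_0$.

The candidate laws for $(U_k,Y_k)$ are

$$\mathcal M(p,L)=\Big\{\sum_{j=1}^p[\nu'_j,G_j,h_j]\ :\ G_j\in\mathcal F_L,\ \ \nu'_j\ge0,\ \ \sum_j\nu'_j(\mathbb R^d)\le1,\ \ h_j\text{ a probability law}\Big\}.$$

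The marginal likelihood corresponds to taking the $\nu'_j$ proportional to one another and the $h_j$ in a parametric family. We impose neither restriction.

For a finite signed measure $\lambda$ on $\mathbb R^{d+1}$, with Fourier transform $\Phi_\lambda$, put

$$\|\lambda\|^2=\iint e^{-|z-z'|^2/2}\,\lambda(dz)\lambda(dz')=\int|\Phi_\lambda|^2\,d\gamma,$$

where $\gamma$ is the standard Gaussian law on $\mathbb R^{d+1}$. With $\mu_n=n^{-1}\sum_{k\le n}\delta_{(U_k,Y_k)}$, the criterion is

$$T_n(p,L)=n\inf_{\mu'\in\mathcal M(p,L)}\|\mu_n-\mu'\|^2.\tag{2}$$

The infimum may be taken over a countable dense subset, so $T_n$ is measurable.

***Lemma 2***: *The set $\mathcal M(p,L)$ is sequentially compact for vague convergence. If signed measures $\lambda_n$ have bounded total variations and $\|\lambda_n\|\to0$, then $\lambda_n\to0$ vaguely.*

2.3. **Uniqueness of the decomposition.** The following result separates the regimes. Its proof, like those of the lemmas and of Propositions 2 and 3, is in the Appendix.

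***Theorem 1***:
*Let $\nu$ be a finite measure on $\mathbb R^d$. Let $H_1,\dots,H_r$ be measurable functions such that, for $a\ne b$, every level set of $H_a-H_b$ is $\nu$-null. For each $a$, let $R_a$ be a finite sum of products $\rho\otimes h$, where $\rho\ll\nu$ is a finite signed measure and $h$ is a probability law on $\mathbb R$.*

*If the images of the $R_a$ under $(u,e)\mapsto(u,H_a(u)+e)$ sum to zero, then every $R_a$ is zero.*

No smoothness, symmetry or tail condition is needed, and the characteristic functions may have zeros.

We apply Theorem 1 under either of the next two assumptions. A *group* is a maximal set of regimes with the same regression function. Before normalization, these are the regimes whose regression functions are parallel.

**H-2 (analytic regimes):** All members of $\bigcup_L\mathcal F_L$ are real analytic. Within each group, the densities $f_i^0$ are linearly independent and, almost surely, so are the measures $\nu_i$ of every limit design.

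**H-3 (nonparametric regimes):** Either $\mathcal F_L$ is the set of all $L$-Lipschitz functions vanishing at the origin, or all the $\mathcal F_L$ coincide. For $i\neq j$, every level set of $F_i^0-F_j^0$ is Lebesgue-null. Almost surely, in every limit design, each $\nu_i$ is equivalent to Lebesgue measure.

Examples of analytic classes are linear functions, polynomials and networks of tanh units, with $L$ bounding the coefficients and the degree or the number of units. If the $F_i^0$ are distinct, the independence conditions of H-2 only require $\nu_i\ne0$. They then hold as soon as

$$\sup_{R>0}\ \liminf_{n\to\infty}\frac1n\#\{k\le n: X_k=i,\ |U_k|\le R\}>0\quad\text{a.s., for every }i.\tag{3}$$

Some condition on parallel regimes is unavoidable. Two parallel regimes drawn independently at each time produce the same series as one regime whose noise is a mixture.

***Proposition 1***:
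*Assume H-1, and H-2 or H-3. Almost surely, for every limit design,*

$$\sum_{i=1}^{p_0}[\nu_i,F_i^0,f_i^0]\in\mathcal M(p,L)\quad\Longrightarrow\quad p\ge p_0\ \text{ and }\ L\ge L_0 .$$

This proposition is also proved in the Appendix.

2.4. **Tightness of the criterion.** Consider the unobserved measure

$$\mu_n^0=\sum_{i=1}^{p_0}[\nu_{i,n},F_i^0,f_i^0]\in\mathcal M(p_0,L_0).$$

It absorbs all the randomness of the regime sequence. This is why no mixing assumption appears below.

***Proposition 2***:
*Under H-1, for all $p\ge p_0$ and $L\ge L_0$ we have $T_n(p,L)\le n\|\mu_n-\mu_n^0\|^2$. For all $n\ge1$ and $x>0$,*

$$\mathbb P\big(n\|\mu_n-\mu_n^0\|^2\ge x\big)\le2e^{-x/4}.$$

*Moreover, $\limsup_n n\|\mu_n-\mu^0_n\|^2/\log\log n\le4$ almost surely.*

Consider the hypothesis of at most $p$ regimes with regression functions in $\mathcal F_L$. Rejecting it when $T_n(p,L)\ge4\log(2/\alpha)$ is a test of level $\alpha$, for every sample size, switching rule and choice of noise densities. The gain $T_n(p_0,L_0)-T_n(p,L)$ from overfitting, which plays the role of the LRTS, is tight uniformly in $p$ and $L$.

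2.5. **Penalized estimate for the number of regimes.** Let $(\hat p,\hat L)$ minimize, over all pairs of positive integers,

$$T_n(p,L)+a_n\,(p+L),\tag{4}$$

where the positive penalty satisfies

**(A)** $a_n\to\infty$ and $a_n/n\to0$.

***Theorem 2***:
*Assume H-1, (A), and H-2 or H-3. Then $\mathbb P\big((\hat p,\hat L)=(p_0,L_0)\big)\to1$. If also $\liminf a_n/\log\log n>4$, then almost surely $(\hat p,\hat L)=(p_0,L_0)$ for all large $n$.*

***Proof***

First we exclude large models. If $T_n(p_0,L_0)<a_n$, the value of (4) at $(p_0,L_0)$ is smaller than the penalty alone at any pair with $p+L>p_0+L_0$. By Proposition 2, this event has probability at least $1-2e^{-a_n/4}$. Under the additional condition on $a_n$, it holds almost surely for all large $n$.

Finitely many other pairs remain, and each has $p<p_0$ or $L<L_0$. Since $a_n=o(n)$, it suffices to show that for such a pair

$$\liminf_{n\to\infty} T_n(p,L)/n>0\quad\text{a.s.}$$

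Fix an outcome for which Proposition 1 holds and $\|\mu_n-\mu_n^0\|\to0$. If the lower limit is zero, then along a subsequence there are $\mu'_n\in\mathcal M(p,L)$ with $\|\mu_n^0-\mu'_n\|\to0$. Extract a further subsequence along which the $\nu_{i,n}$ converge vaguely to a limit design and $\mu'_n$ converges vaguely to some $\mu'\in\mathcal M(p,L)$. Lemma 2 gives $\sum_i[\nu_i,F_i^0,f_i^0]=\mu'$, which contradicts Proposition 1. ■

Under H-3, neither the Lipschitz constant nor a bound on $p_0$ has to be known. Continuity alone, however, is not enough, even when the noise and the switching rule are known.

***Proposition 3***:
*Let $d=1$, and let $Y_0$ and the noise be standard Gaussian. No estimator converges in probability to $p_0$ in all the following models:*

- *one regime with a bounded continuous regression function;*
- *two regimes chosen by a fair coin, with bounded continuous regression functions whose difference has Lebesgue-null level sets.*

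## 3. Application to linear autoregressive models with unknown noise

In this section $F_i^0(u)=\beta_i^0\cdot u$, and we identify a linear function with its slope vector. With $\mathcal F_L=\{\beta:|\beta|\le L\}$ and distinct slopes, Theorem 2 applies under (3) alone. The individual regimes need not be stable.

To estimate the slopes, choose measurably an element $\mu'\in\mathcal M(\hat p,\hat L)$ with

$$n\|\mu_n-\mu'\|^2\le T_n(\hat p,\hat L)+1,$$

and let $\hat\beta_1,\dots,\hat\beta_{\hat p}$ be its slopes.

***Theorem 3*** (the proof is in the Appendix):
*Suppose that $\beta_1^0,\dots,\beta_{p_0}^0$ are distinct.*

*(i) Let $\mathcal F_L=\{|\beta|\le L\}$ and assume (A). Suppose that almost surely each $\nu_{i,n}$ converges weakly to a nonzero measure. Then $\mathbb P(\hat p=p_0)\to1$ and, after relabelling,*

$$\max_i|\hat\beta_i-\beta_i^0|=O_P(n^{-1/2}).$$

*(ii) Let $p_0\ge2$, let all the $\mathcal F_L$ be one closed ball containing the true slopes, and take $a_n=5\log\log n$. Put $N_n=\#\{k\le n:X_k=p_0\}$. Suppose that, almost surely,*

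- *$\nu_{i,n}$ converges weakly to a nonzero measure for each $i<p_0$;*
- *$(n/N_n)\,\nu_{p_0,n}$ converges weakly to an absolutely continuous measure;*
- *$N_n/n\to0$ and $N_n/\sqrt{n\log\log n}\to\infty$.*

*Then almost surely $\hat p=p_0$ for all large $n$.*

Part (i) holds in particular whenever $(X_k,Y_k)$ is stationary and ergodic and every regime has positive probability. It needs no rate of convergence for the occupation measures, and no moment of the noise.

3.1. **A regime that cannot be counted.** A variant of the example in Section 3.1 of Olteanu and Rynkiewicz (2012) shows that part (ii) is optimal up to logarithmic factors.

Under $P$, let the $Y_k$ be independent standard Gaussian variables. Under $Q$, add a second regime with slope $1/2$ and the same noise. At time $k\ge3$ it is used with probability $\pi_k=1/(\sqrt k\log k)$ if $|Y_{k-1}|\le1$, and it is not used otherwise.

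Under $P$, the conditional second moment of the one-step likelihood ratio is at most

$$1+\pi_k^2(e^{1/4}-1).$$

Since $\sum\pi_k^2<\infty$, the likelihood ratio martingale is bounded in $L^2$, and $Q\ll P$. Every estimator that is consistent under $P$ therefore converges to $1$ under $Q$.

Under $Q$, the conditional Borel–Cantelli lemma and the weighted law of large numbers show that $N_n$ is of order $\sqrt n/\log n$. They also show that the normalized occupation measure of the second regime converges to the standard Gaussian law conditioned on $[-1,1]$. Thus only the last condition of (ii) fails.

## 4. Autoregressive Markov-switching models

We now consider the setting in which the marginal likelihood fails. Assume that

- $X_k$ is an irreducible Markov chain with transition matrix $A$, whose transitions do not depend on past observations;
- the $F_i^0$ depend on $d_0$ lags, and the densities $f_i^0$ are positive;
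- $(X_k,Y_k)$ is stationary and ergodic.

For $d_0=1$, sufficient conditions for the last property are given by Yao and Attali (2000). They are the assumption (HS) of Olteanu and Rynkiewicz (2012).

***Corollary 1***
*Assume H-1 and (A). Then $\hat p\to p_0$ in probability in each of the following cases.*

*(i) $d=d_0$. The classes are analytic, or are the Lipschitz classes, or all coincide. For $i\ne j$, the level sets of $F_i^0-F_j^0$ are Lebesgue-null.*

*(ii) $d=d_0+1$. The classes are analytic, $A$ is invertible, and the densities within each group are linearly independent.*

*(iii) $d=d_0$ and the classes all coincide. In the definition of $\mathcal M(p,L)$, the $h_j$ are restricted to a weakly compact set $\mathcal H$ which contains the $f_i^0$, and distinct translates of members of $\mathcal H$ are linearly independent. The $p_0$ densities $f_i^0(\cdot-F_i^0(u))$ are distinct for all $u$ in a set of positive Lebesgue measure.*

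*The convergence is almost sure if $\liminf a_n/\log\log n>4$.*

***Proof***

By the ergodic theorem, the only limit design is $\nu_i=\mathbb P(X_k=i,U_k\in\cdot)$. Each $\nu_i$ has a positive density, because the chain is irreducible and the noise densities are positive. Case (i) now follows from Theorem 2.

In case (ii), put $\lambda_j=\mathbb P(X_{k-1}=j,U_k\in\cdot)$, so that $\nu_i=\sum_jA_{ji}\lambda_j$. Up to the order of the coordinates, $\lambda_j=[\rho_j,F_j^0,f_j^0]$, where $\rho_j$ is the limit design for $d_0$ lags. If $\sum_jc_j\lambda_j=0$, Theorem 1 shows that $\sum_jc_j\rho_j\otimes f_j^0$ vanishes when the sum is restricted to any group. Linear independence of the densities gives $c_j=0$ for all $j$. Thus the $\lambda_j$ are linearly independent. Since $A$ is invertible, so are the $\nu_i$, and H-2 holds.

In case (iii), Lemma 2 and Proposition 2 are unchanged, and only Proposition 1 has to be replaced. Suppose that $\sum_i[\nu_i,F_i^0,f_i^0]$ has a representation with $p$ terms. For almost every $u$, the conditional law given $u$ is a mixture of the $f_i^0(\cdot-F_i^0(u))$ with positive weights. It is also a mixture of $p$ translates of members of $\mathcal H$. At a point where the true components are distinct, linear independence forces $p\ge p_0$. The proof of Theorem 2 then applies. ■

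Case (iii) covers Gaussian noise with mean and variance in a compact set (Teicher, 1963), for every irreducible transition matrix. It answers the question of Olteanu and Rynkiewicz (2012) in their parametric setting, under the stated identifiability condition. Cases (i) and (ii) answer it without knowledge of the noise laws. In case (ii), parallel regimes are separated by the dependence of the weights on the past, the same dependence that makes the marginal likelihood fail.

## Appendix

A.1. **Proof of Lemma 1.** For $M>0$, put $\delta(M)=\max_i\int f_i^0\,\mathbf 1_{\{f_i^0>M\}}$, which tends to $0$ as $M\to\infty$. On the event $\{f^0_{X_j}(\varepsilon_j)\le M\}$, the conditional law of $Y_j$ given $\mathcal A_{j-1}$ is dominated by $M$ times Lebesgue measure. The complementary event has conditional probability at most $\delta(M)$. Conditioning $d$ times, we obtain, for $k>d$ and every Borel set $O$ of volume $|O|$,

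$$\mathbb P(U_k\in O\mid\mathcal A_{k-d-1})\le M^d|O|+d\,\delta(M).$$

Apply the law of large numbers for bounded martingale differences along each residue class modulo $d$. Almost surely, for all integers $M$ and all finite unions $O$ of open rational boxes,

$$\limsup_n\sum_i\nu_{i,n}(O)\le M^d|O|+d\,\delta(M).$$

As $O$ is open, every limit design satisfies the same bound. A compact null set is covered by such sets $O$ of arbitrarily small volume. Letting $|O|\to0$ and then $M\to\infty$ shows that it has measure zero. Inner regularity completes the proof. ■

A.2. **Proof of Lemma 2.** Along a subsequence, $\nu'_{j,n}\to\nu'_j$ and $h_{j,n}\to h_j$ vaguely, while $G_{j,n}\to G_j\in\mathcal F_L$ locally uniformly. For $\phi$ continuous with compact support, the functions $\phi(u,G_{j,n}(u)+e)$ converge uniformly and have their supports in one compact set. Hence

$$[\nu'_{j,n},G_{j,n},h_{j,n}]\to[\nu'_j,G_j,h_j]\quad\text{vaguely}.$$

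If $h_j$ has mass $c\in(0,1)$, replace $(\nu'_j,h_j)$ by $(c\nu'_j,h_j/c)$. If $h_j=0$, replace the pair by $(0,\delta_0)$. The limit therefore belongs to $\mathcal M(p,L)$.

For the second assertion, the Cauchy–Schwarz inequality gives

$$\Big|\int e^{-|z-z'|^2/2}\lambda_n(dz')\Big|\le\|\lambda_n\|\qquad\text{for every }z.$$

The integrand vanishes at infinity. So any vague limit point of $\lambda_n$ has zero convolution with a Gaussian density, and is zero. ■

A.3. **Proof of Theorem 1.** The main step is the following lemma, in which functions equal $\nu$-almost everywhere are identified.

***Lemma 3***
*Let $\nu$ and $H_1,\dots,H_r$ be as in Theorem 1. Let $W_1,\dots,W_r$ be finite-dimensional spaces of complex measurable functions. Let $E$ be the set of real $t$ for which the sum of the spaces $e^{\mathrm itH_a}W_a$ is not direct. Then $E$ has finitely many points in every bounded interval.*

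***Proof of Lemma 3***

Choose a basis $(w_{a,s})_{s\le m_a}$ of $W_a$, and put $N=\sum_am_a$. For points $u_1,\dots,u_N$, consider the determinant

$$\Delta(t)=\det\big[\,w_{a,s}(u_k)\,e^{\mathrm itH_a(u_k)}\big]_{k,\,(a,s)}.$$

The Laplace expansion along the $r$ blocks of columns gives

$$\Delta(t)=\sum_\kappa\pm\exp\Big(\mathrm it\sum_{k=1}^NH_{\kappa(k)}(u_k)\Big)\prod_{a=1}^r\det\big[w_{a,s}(u_k)\big]_{k\in\kappa^{-1}(a),\,s\le m_a}.\tag{5}$$

Here $\kappa$ runs over the maps from $\{1,\dots,N\}$ to $\{1,\dots,r\}$ that take each value $a$ exactly $m_a$ times.

For $\nu^{\otimes N}$-almost all choices of points, the frequencies in (5) are distinct. Indeed, if $\kappa(k)\ne\kappa'(k)$ and the other points are fixed, equality of the two frequencies confines $u_k$ to a level set of $H_{\kappa(k)}-H_{\kappa'(k)}$, which is null.

Each determinant in the product is nonzero on a set of positive measure. This follows from the linear independence of the basis, by induction on its size and expansion along the last row. The factors involve disjoint sets of points, so their product is also nonzero on a set of positive measure. Consequently, for a set of points of positive $\nu^{\otimes N}$-measure, $\Delta$ is a nonzero entire function of $t$.

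If $t\in E$, a nontrivial linear relation between the columns holds for almost every point, and $\Delta(t)=0$ almost everywhere. If $E$ contained a bounded infinite sequence, then for almost all points $\Delta$ would vanish on this sequence, hence identically. This is a contradiction. ■

To prove Theorem 1, write $R_a=\sum_s(w_{a,s}\nu)\otimes h_{a,s}$. Integrating $e^{\mathrm ity}$ against the sum of the images gives, for every $t$,

$$\sum_ae^{\mathrm itH_a(u)}\sum_sw_{a,s}(u)\,\hat h_{a,s}(t)=0\qquad\text{for }\nu\text{-almost every }u,$$

where $\hat h$ denotes the characteristic function of $h$. Apply Lemma 3 with $W_a=\operatorname{span}_s(w_{a,s})$. For $t\notin E$, every inner sum vanishes. The Fourier transform of $R_a$ is thus zero on $\mathbb R^d\times(\mathbb R\setminus E)$, and by continuity everywhere. ■

A.4. **Proof of Proposition 1.** Suppose that

$$\sum_{i\le p_0}[\nu_i,F_i^0,f_i^0]=\sum_{j\le p}[\nu'_j,G_j,h_j],\qquad G_j\in\mathcal F_L.$$

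Comparing first marginals gives $\nu'_j\le\nu:=\sum_i\nu_i$, and $\nu$ is absolutely continuous by Lemma 1.

*Under H-2.* Two analytic functions vanishing at the origin are either equal or have a difference with null level sets. Theorem 1 gives, for every function $F$,

$$\sum_{i:F_i^0=F}\nu_i\otimes f_i^0=\sum_{j:G_j=F}\nu'_j\otimes h_j.\tag{6}$$

If $F$ is the function of a group of $m$ regimes, the left side is a tensor of rank $m$, because both families of factors are linearly independent. So at least $m$ of the $G_j$ are equal to $F$. Summing over the groups gives $p\ge p_0$. Also every $F_i^0$ belongs to $\mathcal F_L$, so $L\ge L_0$.

*Under H-3.* Each difference of two functions among the $F_i^0$ and $G_j$ has at most countably many level sets of positive measure. These level sets, with the complement of their union, partition $\mathbb R^d$. Take the common refinement of these finitely many partitions, and let $C$ be a cell of positive measure.

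On $C$, each difference is either constant or has null level sets. Having a constant difference on $C$ is an equivalence relation, and the $F_i^0$ lie in different classes. Restrict both representations to $C\times\mathbb R$. Choose one function in each class, and absorb the constants by translating the noise laws. Since $\nu_i(C)>0$, Theorem 1 shows that the class of each $F_i^0$ contains some $G_j$. Hence $p\ge p_0$.

If the classes $\mathcal F_L$ coincide, then $L_0=1$ and we are done. In the Lipschitz case, the gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Therefore $|\nabla F_i^0|\le L$ almost everywhere on $C$. The cells of positive measure cover almost all of $\mathbb R^d$, so $F_i^0$ is $L$-Lipschitz and $L\ge L_0$. ■

A.5. **Proof of Proposition 2.** The first inequality holds because $\mu_n^0\in\mathcal M(p,L)$. Put

$$M_n=n(\mu_n-\mu_n^0)=\sum_{k=1}^n\Big(\delta_{(U_k,Y_k)}-[\delta_{U_k},F^0_{X_k},f^0_{X_k}]\Big).$$

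Through the Fourier transform, $M_n$ is a martingale in the Hilbert space $L^2(\gamma)$. Each increment is the difference of two probability measures. These have norm at most $1$ and a nonnegative inner product, so the increment has squared norm at most $2$.

By Theorem 3.5 of Pinelis (1994), a Hilbert-valued martingale starting at $0$, with increments bounded in norm by $b$, satisfies

$$\mathbb P\big(\max_{k\le n}\|M_k\|\ge r\big)\le2e^{-r^2/(2nb^2)}.$$

Hence $\mathbb P(\max_{k\le n}\|M_k\|^2\ge nx)\le2e^{-x/4}$, which contains the tail bound.

Now let $q>1$, $c>4q$ and $n_j=\lceil q^j\rceil$. The probabilities of the events

$$\max_{k\le n_{j+1}}\|M_k\|^2\ge c\,n_j\log\log n_j$$

are summable. The Borel–Cantelli lemma, with $q\downarrow1$ and $c\downarrow4$, gives the last assertion. ■

A.6. **Proof of Proposition 3.** Suppose that such an estimator $\tilde p_n$ exists. Write $P_F$ for the one-regime model with function $F$.

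Fix a bounded continuous $F$ with $F(0)=0$, and $\eta>0$. In the two-regime model with functions $F\pm\eta\sin$, the event $\{\tilde p_n=2\}$ has probability above $0.9$ for all large $n$. Fix such an $n$.

Cut $\mathbb R$ into intervals of length $\delta$, give them independent fair signs, and let $s$ be the resulting step function. Let $\chi$ be a continuous function with values in $[0,1]$, equal to $0$ at the endpoints of the intervals and to $1$ outside a set of Lebesgue measure $\delta$. Then $F'=F+\eta s\chi\sin$ is continuous, and $\|F'-F\|_\infty\le\eta$.

Averaged over the signs, $P_{F'}$ can be coupled with the two-regime model until two observations fall in the same interval or one falls in $\{\chi<1\}$. The conditional densities are bounded by $1$, so this happens before time $n$ with probability at most $(n^2+n)\delta$. For small $\delta$, some choice of signs therefore gives $P_{F'}(\tilde p_n=2)>0.8$.

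Iterate this construction from $F_0=0$ and $n_0=1$. We obtain functions $F_j$ and increasing integers $n_j$ such that

$$P_{F_j}(\tilde p_{n_j}=2)>0.8,\qquad\|F_j-F_{j-1}\|_\infty\le\frac{2^{-j}}{10\,n_{j-1}}.$$

The uniform limit $F_\infty$ is bounded and continuous. Up to time $n$, the total variation distance between $P_F$ and $P_G$ is at most $n\|F-G\|_\infty$. Hence $P_{F_\infty}(\tilde p_{n_j}=2)>0.7$ for every $j\ge1$, contradicting consistency. ■

A.7. **Proof of Theorem 3.** Both parts follow from one deterministic estimate.

***Proposition 4***
*Let $\beta_1,\dots,\beta_p,\beta_*$ be distinct vectors, and let $f_1,\dots,f_p,f_*$ be probability laws. For $i\in\{1,\dots,p,*\}$, let $\rho_{i,n}$ be finite measures converging weakly to a nonzero absolutely continuous measure $\rho_i$, with $\sum_{i\le p}\rho_i(\mathbb R^d)=1$. Let $0\le e_n\to0$ and*

$$m_n=\sum_{i\le p}[\rho_{i,n},\beta_i,f_i]+e_n[\rho_{*,n},\beta_*,f_*].$$

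*Let $m'_n\in\mathcal M(p,L)$ have linear regression functions with slopes $\beta'_{i,n}$, and suppose that $\|m_n-m'_n\|\to0$. Then, after relabelling,*

$$e_n+\sum_{i\le p}|\beta'_{i,n}-\beta_i|=O\big(\|m_n-m'_n\|\big).$$

***Proof of Proposition 4***

*Step 1: convergence of the parameters.* Write $m'_n=\sum_i[\nu'_{i,n},\beta'_{i,n},h_{i,n}]$, and take a limit $(\nu'_i,\beta'_i,h_i)$ of the components along a subsequence, as in Lemma 2. It represents $\sum_{i\le p}[\rho_i,\beta_i,f_i]$.

By (6), after relabelling, $\beta'_i=\beta_i$ and $\nu'_i\otimes h_i=\rho_i\otimes f_i$. In particular $\nu'_i\neq0$. Since $\sum_i\nu'_i(\mathbb R^d)h_i(\mathbb R)=1$ and $\sum_i\nu'_i(\mathbb R^d)\le1$, each $h_i$ has mass $1$ and equals $f_i$.

We may therefore label the components so that, along the whole sequence, $\beta'_{i,n}\to\beta_i$ and $h_{i,n}\to f_i$ weakly. Then $\hat h_{i,n}\to\hat f_i$ locally uniformly.

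*Step 2: finitely many frequencies identify the model to first order.* Put $\rho=\rho_*+\sum_{i\le p}\rho_i$ and $w_i=d\rho_i/d\rho$. Choose distinct numbers $t_1,t_2,\dots$ in a bounded open interval on which none of $\hat f_1,\dots,\hat f_p,\hat f_*$ vanishes, so that:

(a) for every $l$, the functions $w_i(u)e^{\mathrm it_l\beta_i\cdot u}$, $i\le p$, are linearly independent;

(b) the vectors $\sum_{l\le p}t_l\beta_{\sigma(l)}$ are distinct for distinct permutations $\sigma$.

By Lemma 3, condition (a) excludes finitely many values. Condition (b) excludes finitely many proper subspaces for $(t_1,\dots,t_p)$.

For $N>p$ and $i\in\{1,\dots,p,*\}$, put

$$z_{il}=\hat f_i(t_l),\qquad v_i(u)=\big(z_{il}e^{\mathrm it_l\beta_i\cdot u}\big)_{l\le N}\in\mathbb C^N.$$

The determinant formed by the first $p$ coordinates of $v_1,\dots,v_p$ is, by (b), a nonzero exponential polynomial in $u$. It is therefore nonzero almost everywhere.

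Let $V_N$ be the real vector space of triples $x=(b,\zeta,e)$, with $b_i\in\mathbb R^d$ and $\zeta_i\in\mathbb C^N$ for $i\le p$, $\zeta_{i1}=0$, and $e\in\mathbb R$. Define

$$\dot v_i(u)=\Big(\big(\zeta_{il}+\mathrm it_lz_{il}\,b_i\cdot u\big)e^{\mathrm it_l\beta_i\cdot u}\Big)_{l\le N},$$

$$J_Nx=v_1\wedge\dots\wedge v_p\wedge\Big(e\,w_*v_*-\sum_{i\le p}w_i\dot v_i\Big).$$

We claim that for some $N$ the linear map $J_N$, with values in functions modulo $\rho$-null sets, is injective.

An element $x$ lies in its kernel $K_N$ exactly when there are measurable complex functions $c_i$ such that

$$e\,w_*v_*-\sum_{i\le p}w_i\dot v_i=\sum_{i\le p}c_iv_i\qquad\rho\text{-a.e.}\tag{7}$$

The $c_i$ are determined by the first $p$ coordinates of (7).

Dropping the last coordinate maps $K_{N+1}$ into $K_N$, and this map is injective. Indeed, if the image of $x$ is zero, then all the $c_i$ vanish, and the last coordinate of (7) gives $\zeta_{i,N+1}=0$ by (a). The dimensions of the $K_N$ are thus eventually constant, and from then on these maps are bijections. If no $K_N$ were zero, there would be a nonzero $(b,\zeta,e)$ satisfying (7) in every coordinate $l\ge1$, with the same functions $c_i$.

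Apply Lemma 3 to the functions $\beta_i\cdot u$ and $\beta_*\cdot u$, with

$$W_i=\operatorname{span}(c_i,\,w_i,\,w_iu_1,\dots,w_iu_d),\qquad W_*=\operatorname{span}(w_*).$$

For all but finitely many $l$, the terms of (7) belonging to each slope must cancel separately. This gives $e=0$ and

$$c_i(u)+w_i(u)\big(\zeta_{il}/z_{il}+\mathrm it_l\,b_i\cdot u\big)=0.$$

Subtract this identity for two values of $l$. Since $\rho_i$ is nonzero and absolutely continuous, we obtain $b_i=0$. Hence $c_i=-\kappa_iw_i$ for a constant $\kappa_i$. Returning to (7) and using (a), we find $\zeta_{il}=\kappa_iz_{il}$ for every $l$. At $l=1$ this gives $\kappa_i=0$. Thus $(b,\zeta,e)=0$, a contradiction.

Fix $N$ such that $J_N$ is injective. Schwartz functions with compactly supported Fourier transform are dense in the Schwartz space, and $V_N$ has finite dimension. So there are finitely many such functions $\psi_r$ for which

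$$x\longmapsto\Big(\int\psi_r\,J_Nx\,d\rho\Big)_r\tag{8}$$

is injective.

*Step 3: a local lower bound.* Let $\mathbf t'$ be close to $\mathbf t=(t_1,\dots,t_N)$. From now on, define $z_{il}$ and $v_i$ with $\mathbf t'$ in place of $\mathbf t$. For $x=(b,\zeta,e)\in V_N$, put

$$v_i^x(u)=\big((z_{il}+\zeta_{il})\,e^{\mathrm it'_l(\beta_i+b_i)\cdot u}\big)_{l\le N},\qquad\Omega^x=v_1^x\wedge\dots\wedge v_p^x,$$

$$\Psi_n(x;\mathbf t')=\Big(\sum_{i\le p}\int\psi_r\,\Omega^x\wedge v_i\,d\rho_{i,n}+e\int\psi_r\,\Omega^x\wedge v_*\,d\rho_{*,n}\Big)_r.$$

We have $\Psi_n(0;\mathbf t')=0$ for every $n$, whatever the measures $\rho_{i,n}$. Differentiating the identity $\Omega^x\wedge v_i^x=0$ shows that the derivative of $\Omega^x\wedge v_i$ at $x=0$ is $-\Omega^0\wedge\dot v_i$.

As $(n,x,\mathbf t')\to(\infty,0,\mathbf t)$, the derivative of $\Psi_n$ in $x$ converges to the injective map (8). Indeed, the integrands are bounded and continuous, they converge uniformly because the $\psi_r$ decrease rapidly, and the measures converge weakly. Integrating the derivative along the segment from $0$ to $x$, we find $c>0$ and a box $\mathcal T$ around $\mathbf t$ such that, for large $n$,

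$$|\Psi_n(x;\mathbf t')|\ge c\,|x|\qquad\text{whenever }|x|\le c\text{ and }\mathbf t'\in\mathcal T.\tag{9}$$

We take $\mathcal T$ small enough that the $\hat f_i(t'_l)$ are bounded away from zero on it.

*Step 4: an upper bound.* Define $x_n=x_n(\mathbf t')$ by

$$b_i=\beta'_{i,n}-\beta_i,\qquad z_{il}+\zeta_{il}=\hat h_{i,n}(t'_l)\,\frac{\hat f_i(t'_1)}{\hat h_{i,n}(t'_1)},\qquad e=e_n.$$

Then $\zeta_{i1}=0$, and by Step 1, $x_n\to0$ uniformly on $\mathcal T$.

For a measure $\lambda$ on $\mathbb R^{d+1}$, consider the vector measure on $\mathbb R^d$

$$\Lambda_\lambda(du)=\Big(\int e^{\mathrm it'_ly}\lambda(du,dy)\Big)_{l\le N}.$$

The measure $\Lambda_{m'_n}$ is a linear combination of the $v_i^{x_n}\nu'_{i,n}$, so its exterior product with $\Omega^{x_n}$ is zero. On the other hand, $\Lambda_{m_n}=\sum_{i\le p}v_i\rho_{i,n}+e_nv_*\rho_{*,n}$. Therefore

$$\Psi_n(x_n;\mathbf t')=\Big(\int\psi_r\,\Omega^{x_n}\wedge d\Lambda_{m_n-m'_n}\Big)_r.$$

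Each coordinate of $\psi_r\Omega^{x_n}$ is a finite sum of products of $\psi_r$ with exponentials, with bounded coefficients and bounded frequencies. Its Fourier transform is thus uniformly bounded and supported in a fixed ball $\{|s|\le S\}$. By Fourier inversion,

$$|\Psi_n(x_n;\mathbf t')|\le C\sum_{l\le N}\int_{|s|\le S}\big|\Phi_{m_n-m'_n}(s,t'_l)\big|\,ds.$$

Average this inequality over $\mathbf t'\in\mathcal T$. The density of $\gamma$ is bounded below on compact sets, so the Cauchy–Schwarz inequality bounds the average by $C'\|m_n-m'_n\|$. By (9), the left side is at least a constant times $e_n+\sum_i|\beta'_{i,n}-\beta_i|$, for every $\mathbf t'$. ■

*Proof of Theorem 3 (i).* Assumption H-2 holds, so $(\hat p,\hat L)=(p_0,L_0)$ with probability tending to $1$. On this event, the fitted measure satisfies

$$\|\mu_n^0-\mu'\|\le2\|\mu_n-\mu_n^0\|+n^{-1/2}.$$

The right side tends to $0$ almost surely and is $O_P(n^{-1/2})$, by Proposition 2.

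For almost every outcome, apply Proposition 4 along the indices at which the event occurs. Take $p=p_0$, $m_n=\mu_n^0$, $e_n=0$ and an arbitrary starred component; the limits are absolutely continuous by Lemma 1. At these indices, $\max_i|\hat\beta_i-\beta_i^0|$ is at most an almost surely finite random constant times the right side above. This proves (i).

*Proof of Theorem 3 (ii).* Apply Proposition 4 with $p=p_0-1$, with the rare regime as the starred component, and with $e_n=N_n/n$. Almost surely there is $c>0$ such that, for large $n$,

$$\inf_{\mu'\in\mathcal M(p_0-1,L)}\|\mu_n^0-\mu'\|\ge cN_n/n.$$

Otherwise a subsequence would contradict Proposition 4.

By Proposition 2, $\|\mu_n-\mu_n^0\|=o(N_n/n)$ almost surely. So for all $p<p_0$ and large $n$,

$$T_n(p,L)\ge T_n(p_0-1,L)\ge\frac{c^2N_n^2}{4n},$$

and the last quantity divided by $a_n$ tends to infinity. Finally, $T_n(p_0,1)<a_n$ for large $n$, again by Proposition 2. The minimum of (4) is therefore attained only at $p=p_0$. ■

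## References

[1] Balsells-Rodas C., Matsui T., Mediano P.A.M., Wang Y., Li Y. (2026) On the identifiability of regime-switching models with multi-lag dependencies, arXiv:2601.03325

[2] Bonhomme S. (2012) Functional differencing, *Econometrica*, **80**, 1337-1385

[3] Carter A.V., Steigerwald D.G. (2012) Testing for regime switching: a comment, *Econometrica*, **80**, 1809-1812

[4] Chen J., Kalbfleisch J.D. (1996) Penalized minimum-distance estimates in finite mixture models, *Canadian Journal of Statistics*, **24**, 167-175

[5] Dembo A., Peres Y. (1994) A topological criterion for hypothesis testing, *The Annals of Statistics*, **22**, 106-117

[6] Douc R., Moulines E., Rydén T. (2004) Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime, *The Annals of Statistics*, **32**, 2254-2304

[7] Gassiat E. (2002) Likelihood ratio inequalities with applications to various mixtures, *Ann. Inst. Henri Poincaré*, **38**, 897-906

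[8] Gassiat E., Keribin C. (2000) The likelihood ratio test for the number of components in a mixture with Markov regime, *ESAIM P&S*, **4**, 25-52

[9] Gassiat E., Rousseau J. (2016) Nonparametric finite translation hidden Markov models and extensions, *Bernoulli*, **22**, 193-212

[10] Gretton A., Borgwardt K., Rasch M., Schölkopf B., Smola A. (2012) A kernel two-sample test, *Journal of Machine Learning Research*, **13**, 723-773

[11] Hamilton J.D. (1989) A new approach to the economic analysis of nonstationary time series and the business cycle, *Econometrica*, **57**, 357-384

[12] Henna J. (1985) On estimating the number of constituents of a finite mixture of continuous distributions, *Ann. Inst. Statist. Math.*, **37**, 235-240

[13] Huang M., Yao W. (2012) Mixture of regression models with varying mixing proportions: a semiparametric approach, *Journal of the American Statistical Association*, **107**, 711-724

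[14] Hunter D.R., Young D.S. (2012) Semiparametric mixtures of regressions, *Journal of Nonparametric Statistics*, **24**, 19-38

[15] Kasahara H., Shimotsu K. (2018) Testing the number of regimes in Markov regime switching models, arXiv:1801.06862

[16] Kitamura Y., Laage L. (2018) Nonparametric analysis of finite mixtures, arXiv:1811.02727

[17] Lehéricy L. (2019) Consistent order estimation for nonparametric hidden Markov models, *Bernoulli*, **25**, 464-498

[18] Mendes E.F. (2026) Consistent order selection under non-identifiability and dependence, arXiv:2609.23220

[19] Olteanu M., Rynkiewicz J. (2012) Asymptotic properties of autoregressive regime-switching models, *ESAIM P&S*, **16**, 25-47

[20] Pinelis I. (1994) Optimum bounds for the distributions of martingales in Banach spaces, *The Annals of Probability*, **22**, 1679-1706

[21] Ríos R., Rodríguez L.A. (2008) Penalized estimate of the number of states in Gaussian linear AR with Markov regime, *Electronic Journal of Statistics*, **2**, 1111-1128

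[22] Teicher H. (1963) Identifiability of finite mixtures, *The Annals of Mathematical Statistics*, **34**, 1265-1269

[23] Vidal R., Soatto S., Ma Y., Sastry S. (2003) An algebraic geometric approach to the identification of a class of linear hybrid systems, *Proceedings of the 42nd IEEE Conference on Decision and Control*, 167-172

[24] Yao J.F., Attali J.G. (2000) On stability of nonlinear AR processes with Markov switching, *Advances in Applied Probability*, **32**, 394-407
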